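# Global Optimization of Polynomials Using Polar Curves and Sums of Squares: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a real polynomial in $\bar X=[X_1,\dots,X_n]$, let $f^{\mathbf A}=f(\mathbf A\bar X)$, and let $M\ge f(x)$ for some $x\in\mathbb R^n$. The main theorem of Guo, Safey El Din and Zhi concerns $f$ bounded below and $\mathbf A$ generic. It asserts that $f^{\mathbf A}\ge0$ on $\mathbb R^n$ exactly when every $f^{\mathbf A}+\epsilon$, $\epsilon>0$, has the form $s+t(M-f^{\mathbf A})+\sum_{i<n}\phi_i\,\partial_i f^{\mathbf A}$, with $s,t$ sums of squares and $\phi_i$ polynomials. **We show that this assertion is false for every $n\ge3$, so it cannot be proved as stated.**

We give a short proof of what remains true. For generic $\mathbf A$, the certificates exist if and only if $f^{\mathbf A}\ge0$ on the truncated polar variety. The original assertion holds if $n\le2$, if $f$ attains its infimum, or if the leading form of $f$ has finitely many real projective zeros. The same proof gives the full equivalence for every $n$, every $f$ and generic $\mathbf A$, once $\partial_if^{\mathbf A}$ is replaced by $\partial_if^{\mathbf A}-X_i\partial_nf^{\mathbf A}$. Beyond textbook algebra and calculus, it uses only the Krivine–Stengle Positivstellensatz.

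**Keywords:** Global optimization, polynomials, polar curves, sums of squares, Positivstellensatz

## 1. INTRODUCTION

Given $f\in\mathbb R[\bar X]:=\mathbb R[X_1,\dots,X_n]$, we want certified lower bounds that approach

$$f^*:=\inf\{f(x)\mid x\in\mathbb R^n\}.$$

Sums of squares (SOS) turn the search for such bounds into semidefinite programming. When $f^*$ is attained, one can work in a large ball, following Lasserre [9], or modulo the gradient ideal, following Nie, Demmel and Sturmfels [11]. For an infimum that is not attained, Schweighofer introduced gradient tentacles and proved the following theorem. Here $T(q_1,\dots,q_l)$ is the preordering generated by $q_1,\dots,q_l$, that is, the smallest set that contains them and all squares and is closed under sums and products.

**THEOREM 1.1.** ([14, Theorem 9]) *Suppose that $f$ is bounded and positive on $S=\{x\in\mathbb R^n\mid q_1(x)\ge0,\dots,q_l(x)\ge0\}$. Suppose also that the limits of $f$ along sequences in $S$ going to infinity form a finite set of positive numbers. Then $f\in T(q_1,\dots,q_l)$.*

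Its proof rests on the theory of iterated rings of bounded elements [13]. Hà and Pham [6] applied it to the tangency variety, which has $n(n-1)/2$ equations. Guo, Safey El Din and Zhi [5] applied it to a polar variety with only $n-1$ equations. Writing $\partial_i=\partial/\partial X_i$, their main result reads as follows.

**STATEMENT 1.2.** ([5, Theorem 3.3]) *Let $f$ be bounded below and $M\in f(\mathbb R^n)$. For all $\mathbf A\in\mathrm{GL}_n(\mathbb Q)$ outside some Zariski-closed $\mathscr A\subsetneq\mathrm{GL}_n(\mathbb C)$, these conditions are equivalent:*

*(i) $f^{\mathbf A}\ge0$ on $\mathbb R^n$;*

*(ii) $f^{\mathbf A}\ge0$ on $\{x\in\mathbb R^n\mid f^{\mathbf A}(x)\le M,\ \partial_1f^{\mathbf A}(x)=\dots=\partial_{n-1}f^{\mathbf A}(x)=0\}$;*

*(iii) for each $\epsilon>0$ one has $f^{\mathbf A}+\epsilon=s+t(M-f^{\mathbf A})+\sum_{i<n}\phi_i\partial_if^{\mathbf A}$, with $s,t$ SOS and $\phi_i\in\mathbb R[\bar X]$.*

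The proof in [5] depends on [12, Theorem 3.6], according to which one generic polar curve detects all asymptotic critical values. Jelonek and Tibăr [7] refuted that theorem by regarding $x+x^2y$ as a polynomial in three variables. Their polynomial is not bounded below, so it does not contradict Statement 1.2. Their device of an unused variable does, however, give a counterexample. For $n\ge3$, $M=\frac12$ and generic $\mathbf A$, the polynomial

$$f=(1-X_1X_2)^2+X_2^2-\tfrac12$$

satisfies (ii) and (iii) but not (i); see Example 4.1. We have not found this consequence recorded elsewhere.

Correct results are known that use more elaborate varieties. Greuet, Guo, Safey El Din and Zhi [4] obtain certificates from a family of polar varieties cut by linear subspaces, with one certificate for each member. For detecting asymptotic critical values, Jelonek and Tibăr [7] use either a series of polar curves or one "super-polar curve", defined by $n-1$ generic combinations of the $\partial_jf$ and the $X_k\partial_jf$.

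In this paper one argument proves the valid implications of Statement 1.2 and a corrected statement for all $n$ (Theorem 3.4). The correction replaces $\partial_if^{\mathbf A}$ by $\partial_if^{\mathbf A}-X_i\partial_nf^{\mathbf A}$, a special case of the equations in [7]. It keeps one certificate and $n-1$ equations, and raises their degree bound by one. The argument avoids both of the deep ingredients of [5].

- Generalized critical values are replaced by a parameter count and by minimizing one quadratic function on a level set of $f^{\mathbf A}$.
- Theorem 1.1, which also underlies [6] and [14], is replaced by a few explicit inequalities. They come from an algebraic relation between $f^{\mathbf A}$ and a Positivstellensatz denominator.

Several of the ideas have precedents. Minimizing a proper function on level sets underlies tangency varieties and Milnor sets [6, 3], where the function is a squared distance. The dimension of generic polar curves is classical; see [7, Lemma 2.7]. Bounding the Positivstellensatz denominator is the idea of Berr and Wörmann's proof of Schmüdgen's theorem [2]. One of our steps is an explicit instance of the integral closedness of the ring of bounded elements [13, Theorem 5.3]. The final use of a high even power follows a device of Schweighofer and Averkov; see [1, Lemma 7].

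Section 2 fixes notation and lists the facts we use. Section 3 contains the theorem and its proof. The counterexamples are in Section 4, and Section 5 concludes.

## 2. PRELIMINARIES AND NOTATIONS

For a preordering $T$, write $a\preceq b$ when $b-a\in T$. Such inequalities can be chained, added, and multiplied by elements of $T$.

**THEOREM 2.1.** (Krivine [8], Stengle [15]; see [10, Theorem 2.2.1]) *Let $T=T(q_1,\dots,q_l)$. If $q\in\mathbb R[\bar X]$ is positive on $\{x\in\mathbb R^n\mid q_1(x)\ge0,\dots,q_l(x)\ge0\}$, then $1\preceq pq$ for some $p\in T$.*

A univariate polynomial that is nonnegative on $\mathbb R$ is SOS. We also need the classical version for an interval.

**LEMMA 2.2.** *If $u\in\mathbb R[Y]$ is nonnegative on $[-1,1]$, then $u=\sigma_0+\sigma_1(1-Y^2)$ with $\sigma_0,\sigma_1$ SOS in $\mathbb R[Y]$.*

*Proof.* Polynomials of this form are closed under products. Now $u$ is a product of a polynomial nonnegative on $\mathbb R$ and of factors $c\pm Y$ with $c\ge1$, and
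$$c\pm Y=(c-1)+\tfrac12(1\pm Y)^2+\tfrac12(1-Y^2).\qquad\square$$

From algebraic geometry we use Hilbert's Nullstellensatz, the theorem on the dimension of fibres, and the fact that a polynomial has finitely many complex critical values.

**DEFINITION 2.3.** *For $\kappa\in\{0,1\}$ and $\mathbf A\in\mathrm{GL}_n(\mathbb C)$, put*

$$g_i:=\partial_if^{\mathbf A}-\kappa X_i\,\partial_nf^{\mathbf A}\qquad(1\le i\le n-1),$$

*and let $W^{\mathbf A}\subseteq\mathbb C^n$ be the common zero set of the $g_i$. For real $\mathbf A$ and $M$, put*

$$I^{\mathbf A}:=\langle g_1,\dots,g_{n-1}\rangle\subseteq\mathbb R[\bar X],\qquad W^{\mathbf A}_M:=\{x\in W^{\mathbf A}\cap\mathbb R^n\mid f^{\mathbf A}(x)\le M\}.$$

The setting of [5] is $\kappa=0$, and the corrected one is $\kappa=1$. With $x'=(x_1,\dots,x_{n-1})$, we have

$$x\in W^{\mathbf A}\iff\nabla f^{\mathbf A}(x)\text{ is a multiple of }(\kappa x',1).\tag{1}$$

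Every polynomial is a difference of two squares. Hence

$$T(M-f^{\mathbf A},\pm g_1,\dots,\pm g_{n-1})=\{s+t(M-f^{\mathbf A})\mid s,t\text{ SOS}\}+I^{\mathbf A}.\tag{2}$$

Statement 1.2 is trivial for constant $f$. We therefore assume $d:=\deg f\ge1$, and write $f_d$ for the leading form of $f$.

## 3. MAIN RESULTS

**LEMMA 3.1.** *There is a Zariski-closed $\mathscr A_0\subsetneq\mathrm{GL}_n(\mathbb C)$ with the following property. For every real $\mathbf A\notin\mathscr A_0$ and every $p\in\mathbb R[\bar X]$, some nonzero $P\in\mathbb R[Y,Z]$ satisfies $P(f^{\mathbf A},p)\in I^{\mathbf A}$.*

*Proof.* Let $W_1^{\mathbf A}$ be the set of points of $W^{\mathbf A}$ where $\nabla f^{\mathbf A}\ne0$, and let $\Gamma=\{(\mathbf A,x)\mid x\in W_1^{\mathbf A}\}$. For $(\mathbf A,x)\in\Gamma$, put $\xi=\mathbf Ax$ and $\lambda=1/\partial_nf^{\mathbf A}(x)$, and let $b_1,\dots,b_n$ be the rows of $\mathbf A^{-1}$. By (1), $\lambda\mathbf A^T\nabla f(\xi)=(\kappa x',1)$. Multiplying by $(\mathbf A^{-1})^T$ and using $x_i=b_i\cdot\xi$ gives

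$$b_n=\lambda\nabla f(\xi)-\kappa\sum_{i<n}(b_i\cdot\xi)\,b_i.$$

So the morphism $(\mathbf A,x)\mapsto(\xi,b_1,\dots,b_{n-1},\lambda)$ is injective on $\Gamma$, and $\dim\Gamma\le n^2+1$. The fibres of $\Gamma\to\mathrm{GL}_n(\mathbb C)$ therefore satisfy $\dim W_1^{\mathbf A}\le1$ for all $\mathbf A$ outside a proper closed set $\mathscr A_0$.

Take a real $\mathbf A\notin\mathscr A_0$. On $W^{\mathbf A}\setminus W_1^{\mathbf A}$, the polynomial $f^{\mathbf A}$ takes finitely many values. Thus $(f^{\mathbf A},p)$ maps $W^{\mathbf A}$ into a plane curve $\{Q=0\}$, with $0\ne Q\in\mathbb C[Y,Z]$. By the Nullstellensatz, we may take for $P$ a power of $Q\overline Q$. $\square$

**LEMMA 3.2.** *Let $\mathbf A\in\mathrm{GL}_n(\mathbb R)$, and assume one of the following:*

*(a) $\kappa=1$ and $f_d^{\mathbf A}(0,\dots,0,1)\ne0$;*

*(b) $f$ attains its infimum;*

*(c) $\kappa=0$, $f$ is bounded below, and $f_d^{\mathbf A}(x',0)\ne0$ for all real $x'\ne0$.*

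*Then for each $c\in f(\mathbb R^n)$ there is $x\in W^{\mathbf A}\cap\mathbb R^n$ with $f^{\mathbf A}(x)\le c$.*

*Proof.* (a) Up to a constant factor, $f^{\mathbf A}-c$ equals $X_n^d+\sum_{j=1}^da_jX_n^{d-j}$, where $a_j\in\mathbb R[X_1,\dots,X_{n-1}]$ has degree at most $j$. Let $L=\{x\in\mathbb R^n\mid f^{\mathbf A}(x)=c\}$, a nonempty closed set. On $L$, the usual bound on roots gives

$$|x_n|\le2\max_j|a_j(x')|^{1/j}\le K(1+\|x'\|)$$

for a constant $K$. Hence $\rho(x)=x_n+\frac12\|x'\|^2$ has compact sublevel sets in $L$, and it attains its minimum over $L$ at some $x$. By Lagrange's condition, $\nabla f^{\mathbf A}(x)$ and $\nabla\rho(x)=(x',1)\neq0$ are linearly dependent. So $x\in W^{\mathbf A}$ by (1).

(b) Take a minimizer of $f^{\mathbf A}$.

(c) Since $f$ is bounded below, $f_d\ge0$. The form $f_d^{\mathbf A}(x',0)$ is therefore positive definite, and $f^{\mathbf A}$ is coercive on each hyperplane where $x_n$ is constant. Choose such a hyperplane through a point where $f^{\mathbf A}=c$, and minimize $f^{\mathbf A}$ on it. At the minimizer, $\partial_if^{\mathbf A}=0$ for all $i<n$. $\square$

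The next lemma takes the place of Theorem 1.1.

**LEMMA 3.3.** *Let $T=T(q_1,\dots,q_l)$, let $S=\{x\in\mathbb R^n\mid q_1(x)\ge0,\dots,q_l(x)\ge0\}$, and let $I\subseteq T$ be an ideal. Let $F\in\mathbb R[\bar X]$ be bounded and nonnegative on $S$. Suppose that for every $p\in\mathbb R[\bar X]$ some nonzero $P\in\mathbb R[Y,Z]$ satisfies $P(F,p)\in I$. Then $F+\epsilon\in T$ for all $\epsilon>0$.*

*Proof.* For large $r>0$, the polynomial $y=(F+\epsilon/2)/r-1$ satisfies $|y|<1$ on $S$. With $\delta=\epsilon/(4r)$ we have $F+\epsilon=r(1+2\delta+y)$, so it suffices to show that $1+2\delta+y\in T$.

Theorem 2.1 gives $p\in T$ with $1\preceq p(1-y^2)$. In particular $1\preceq p$. Since $p$ and $p(1-y^2)$ lie in $T$, Lemma 2.2 shows that for $u,v\in\mathbb R[Y]$,

$$u\le v\text{ on }[-1,1]\quad\Longrightarrow\quad u(y)\,p\preceq v(y)\,p.\tag{3}$$

*Step 1: bounding $p$.* By hypothesis, $P(y,p)\in I$ for some $P\ne0$. Multiplying $P$ by $Z$ if necessary, we may assume that $m=\deg_ZP\ge1$. Let $h\in\mathbb R[Y]$ be its leading coefficient in $Z$. Multiplying the relation by $h(y)p$ gives

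$$h(y)^2p^{m+1}\equiv\sum_{j=1}^mc_j(y)\,p^j\pmod I,\qquad c_j\in\mathbb R[Y].$$

Remove from $h$ all linear factors belonging to real roots less than $-1$, square the result, and multiply by a small positive constant. We obtain a square $w\in\mathbb R[Y]$ with

$$w\le h^2\text{ on }[-1,1],\qquad w>0\text{ on }(-\infty,-1).$$

Choose constants $C_j>0$ with $c_j\le C_j$ on $[-1,1]$, and let $C=\sum_jC_j$. From (3) and $1\preceq p$ we get

$$w(y)p^{m+1}\preceq h(y)^2p^{m+1}\preceq\sum_{j=1}^mC_jp^j\preceq Cp^m.$$

Put $z=w(y)p\in T$. Multiplying by $w(y)^m$ shows that $z^m(C-z)\in T$. Hence

$$C^m(C-z)=z^m(C-z)+(C-z)^2\sum_{i=0}^{m-1}C^iz^{m-1-i}\in T,$$

that is, $w(y)p\preceq C$.

*Step 2: eliminating $p$.* For every $k\ge1$, the inequality $1\preceq p$, then (3), then Step 1 give

$$w(y)y^{2k}\preceq w(y)y^{2k}p\preceq w(y)p\preceq C.\tag{4}$$

Consider the univariate polynomial

$$\sigma=1+\delta+Y+\frac\delta C\,w(Y)\,Y^{2k}.$$

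It is nonnegative on $[-1-\delta,\infty)$. On $(-\infty,-1-\delta]$, the polynomial $w$ has a positive lower bound $w_0$. Choose $k$ with $\delta w_0(1+\delta)^{2k-1}\ge C$. Then the last term of $\sigma$ is at least $|Y|$ on that half-line. So $\sigma\ge0$ on $\mathbb R$, and $\sigma$ is SOS. By (4),

$$1+2\delta+y=\sigma(y)+\frac\delta C\bigl(C-w(y)y^{2k}\bigr)\in T.\qquad\square$$

**THEOREM 3.4.** *Let $f\in\mathbb R[\bar X]$ be nonconstant and let $\kappa\in\{0,1\}$. There is a Zariski-closed $\mathscr A\subsetneq\mathrm{GL}_n(\mathbb C)$ with the following property. Let $\mathbf A\in\mathrm{GL}_n(\mathbb R)\setminus\mathscr A$, let $M\ge f(x)$ for some $x\in\mathbb R^n$, and consider the conditions*

*(i) $f^{\mathbf A}\ge0$ on $\mathbb R^n$;*

*(ii) $f^{\mathbf A}\ge0$ on $W_M^{\mathbf A}$;*

*(iii) for each $\epsilon>0$ there are SOS $s,t$ and $\phi_i\in\mathbb R[\bar X]$ with*

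$$f^{\mathbf A}+\epsilon=s+t(M-f^{\mathbf A})+\sum_{i=1}^{n-1}\phi_i\bigl(\partial_if^{\mathbf A}-\kappa X_i\partial_nf^{\mathbf A}\bigr).$$

*Then (i) $\Rightarrow$ (ii) $\Leftrightarrow$ (iii). All three conditions are equivalent in each of these cases:*

*(a) $\kappa=1$;*

*(b) $\kappa=0$ and $f$ attains its infimum;*

*(c) $\kappa=0$, $f$ is bounded below, and $f_d$ has finitely many zeros in $\mathbb P^{n-1}(\mathbb R)$. The last requirement is automatic for $n\le2$.*

*Proof.* Start with $\mathscr A=\mathscr A_0$ from Lemma 3.1. In case (a), add the matrices with $f_d^{\mathbf A}(0,\dots,0,1)=0$. In case (c), add, for each of the finitely many real projective zeros $v$ of $f_d$, the matrices for which the last coordinate of $\mathbf A^{-1}v$ vanishes. The result is a proper closed subset, because $\mathrm{GL}_n(\mathbb C)$ is irreducible.

Clearly (i) implies (ii). Evaluating on $W_M^{\mathbf A}$ and letting $\epsilon\to0$ shows that (iii) implies (ii). If (ii) holds, then $0\le f^{\mathbf A}\le M$ on $W_M^{\mathbf A}$. By Lemma 3.1, we can apply Lemma 3.3 to $F=f^{\mathbf A}$, $I=I^{\mathbf A}$ and the preordering (2). This gives (iii).

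In cases (a)–(c), apply Lemma 3.2 to each value $c\le M$ of $f$. Such values exist and their infimum is $f^*$, so

$$\inf\{f^{\mathbf A}(x)\mid x\in W_M^{\mathbf A}\}=f^*.\tag{5}$$

Hence (ii) implies (i). $\square$

**REMARK 3.5.** Define the polynomial automorphism

$$\tau(\bar X)=\Bigl(X_1,\dots,X_{n-1},\,X_n-\tfrac12\sum_{i<n}X_i^2\Bigr).$$

For $\kappa=1$ and $i<n$ we have $\partial_i(f^{\mathbf A}\circ\tau)=g_i\circ\tau$. So case (a) says that Statement 1.2 becomes true word for word, for all $n$, when $f^{\mathbf A}$ is replaced by $f^{\mathbf A}\circ\tau$. The assumption that $f$ is bounded below is then unnecessary.

**DEFINITION 3.6.** *For $k\in\mathbb N$, let $f_k^*$ be the supremum of the $a\in\mathbb R$ for which $f^{\mathbf A}-a=s+t(M-f^{\mathbf A})+\sum_{i<n}\phi_ig_i$, with $s,t$ SOS and with $t$ and the $\phi_i$ of degree at most $2k$.*

**THEOREM 3.7.** *For $f$, $\mathbf A$ and $M$ as in Theorem 3.4, the sequence $(f_k^*)$ is nondecreasing and tends to $\mu:=\inf\{f^{\mathbf A}(x)\mid x\in W_M^{\mathbf A}\}$. In cases (a)–(c), $\mu=f^*$.*

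*Proof.* Monotonicity is clear, and evaluation on $W_M^{\mathbf A}$ gives $f_k^*\le\mu$. For real $a<a'<\mu$, apply Lemma 3.3 to $F=f^{\mathbf A}-a'$ with $\epsilon=a'-a$. It gives $f_k^*\ge a$ for large $k$. The last claim is (5). $\square$

## 4. UNATTAINABLE INFIMUM VALUE

In this section $\kappa=0$. We show that the implications (ii) $\Rightarrow$ (i) and (iii) $\Rightarrow$ (i) of Statement 1.2 can fail.

**EXAMPLE 4.1.** *Let $n\ge3$, $f=(1-X_1X_2)^2+X_2^2-\frac12$ and $M=f(0)=\frac12$.*

Here $f^*=-\frac12$, as one sees along $X_1X_2=1$. So (i) fails for every $\mathbf A$.

Suppose that $\mathbf A_{11}\mathbf A_{22}-\mathbf A_{12}\mathbf A_{21}\ne0$. Since $n-1\ge2$, the ideal $I^{\mathbf A}$ contains

$$\partial_if^{\mathbf A}=\mathbf A_{1i}(\partial_1f)^{\mathbf A}+\mathbf A_{2i}(\partial_2f)^{\mathbf A}\qquad(i=1,2).$$

It therefore contains $(\partial_1f)^{\mathbf A}$ and $(\partial_2f)^{\mathbf A}$. We have

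$$\partial_1f=-2X_2(1-X_1X_2),\qquad X_2\partial_2f-X_1\partial_1f=2X_2^2,$$

and consequently

$$f-\tfrac12=X_1\partial_1f+\tfrac12(1-X_1^2)(X_2\partial_2f-X_1\partial_1f).$$

Thus $f^{\mathbf A}\equiv\frac12\pmod{I^{\mathbf A}}$. Condition (iii) holds with $s=\frac12+\epsilon$ and $t=0$, and so (ii) holds as well.

The rational matrices with this nonzero minor are Zariski dense in $\mathrm{GL}_n(\mathbb C)$, so no proper closed $\mathscr A$ excludes them all. Hence Statement 1.2 is false for every $n\ge3$. The convergence result [5, Theorem 3.5] fails too, since $f_k^*=\frac12$ for all $k\ge2$.

It does not help to require that $f$ really depend on all the variables.

**EXAMPLE 4.2.** *Let $n=3$, $f=(1-xy)^2+y^2+y^4z^2-\frac12$ and $M=\frac12$.*

Again $f^*=-\frac12$. The partial derivatives $f_x,f_y,f_z$ are linearly independent, so no linear change of coordinates removes a variable.

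Suppose that the last row of $\mathbf A^{-1}$ is proportional to $(\alpha,\beta,1)$ with $|\alpha|+|\beta|<2$. This defines a Euclidean neighbourhood of the identity matrix, whose rational points are Zariski dense. By (1), the set $\mathbf AW^{\mathbf A}$ is given by $f_x=\alpha f_z$ and $f_y=\beta f_z$.

Assume that it has a real point with $f<\frac12$, and put $u=1-xy$ and $v=y^2z$. Then $u^2+y^2+v^2<1$, so $0<|y|<1$. The first equation gives $u=-\alpha yv$. The second, multiplied by $y/2$, gives

$$u^2+y^2+2v^2=u+\beta y^3v=(\beta y^2-\alpha)\,yv\le2|yv|\le y^2+v^2.$$

This forces $u=v=0$ and then $y=0$, a contradiction. So (ii) holds and (i) fails.

## 5. CONCLUSIONS

For generic coordinates, the certificates proposed in [5] characterize nonnegativity on the truncated polar variety. For $n\ge3$, that variety can miss the global infimum. Replacing the hyperplanes $x_n=\text{const}$ by the paraboloids $x_n+\frac12\|x'\|^2=\text{const}$ restores the equivalence for all polynomials, still with $n-1$ equations. Both results follow from the three lemmas of Section 3. We give no degree bounds for the certificates, and we have not tested the corrected relaxations numerically.
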